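# A Scaling Proof of the Upper Bound to the Marginal PDF of Ordered Wishart Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error analysis of coded Multiple-Input Multiple-Output (MIMO) beamforming involves a subset of the ordered eigenvalues of an uncorrelated central complex Wishart matrix. For an $M\times N$ channel and $K$ eigenvalues with indices $p_1<\cdots<p_K$, Park and Ayanoglu bounded the marginal pdf by an exponential times a polynomial of smallest degree $(N-p_1+1)(M-p_1+1)-K$. This letter proves their theorem, for the same polynomial and every subset, by one change of variables. The proof also shows that the bound remains valid when all terms of higher degree are deleted. Their Pairwise Error Probability (PEP) bound then follows in one step, at every signal-to-noise ratio. The same change of variables shows that the expectation used to bound the PEP has diversity order exactly $(N-p_1+1)(M-p_1+1)$.

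## I. Introduction

When a MIMO channel with independent Rayleigh fading is diagonalized by its singular value decomposition, the subchannel power gains are the ordered eigenvalues $\mu_1>\mu_2>\cdots$ of a Wishart matrix [1]. In *uncoded* transmission, one eigenvalue controls the error rate. With $N$ transmit and $M$ receive antennas, the $l$th subchannel has diversity order $(N-l+1)(M-l+1)$ [2], [3].

In *coded* transmission, an error event involves several eigenvalues together [4]. Exact expressions for their marginal pdf are available [5], [6], but the diversity order is not easily read from them. Park and Ayanoglu [7] bounded this pdf by a polynomial times an exponential, and their main theorem gives the smallest degree of the polynomial. Their proof, which also appears in [8] and is adapted in [9], factors the polynomial, separates two cases, and combines four degree counts. It follows a term of extreme degree through the integrations without ruling out cancellation by other terms. A second calculation, with iterated incomplete Gamma integrals, then yields the PEP bound.

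In this letter, both calculations are replaced by scaling. We multiply the largest retained eigenvalue, and all eigenvalues below it, by a parameter $t$. The integration limits of [7] respect this operation, so a power of $t$ comes out of the whole integral. What remains at $t=0$ is the lowest-degree part of the polynomial. This part cannot vanish, because it already bounds the pdf. No term is tracked, and the only result we quote in the proofs is the classical joint pdf of the eigenvalues.

The ingredients have precedents. The closest is due to Dupuy and Loubaton [10, Appendices A and B], who estimate the probability that several eigenvalues are small. They split the spectrum into two groups, bound the factors coupling the groups separately from below and from above, and then rescale the small group. Replacing a difference of eigenvalues by the larger one is a standard device, used there and in [11]. Related small-eigenvalue exponents appear earlier in [12], [13]. The PEP exponent alone can be deduced from [3] or [10] by keeping only the largest retained eigenvalue, but this does not give the theorem on the polynomial. Our contribution is to rescale *before* estimating the coupling factors. The resulting exact identity proves that theorem, and it also gives matching upper and lower bounds on the expectation in a single argument.

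## II. Problem Statement

Let $\mathbf H\in\mathbb C^{M\times N}$ have independent $\mathcal{CN}(0,1)$ entries, and put $X=\max(N,M)$ and $Y=\min(N,M)$. On the ordered region $\mu_1>\cdots>\mu_Y>0$, the nonzero eigenvalues of $\mathbf H\mathbf H^\dagger$ have the joint pdf [1]

$$
c\,\psi(\boldsymbol\mu)\,e^{-\sum_{j=1}^Y\mu_j},\qquad
\psi(\boldsymbol\mu)=\prod_{i=1}^Y\mu_i^{X-Y}\prod_{i<j}(\mu_i-\mu_j)^2, \tag{1}
$$

where $1/c=\prod_{i=1}^Y(X-i)!\,(Y-i)!$.

For the systems in [4], [7], the PEP at signal-to-noise ratio $\gamma>0$ is bounded by an expectation of the form

$$
\Phi(\gamma)=E\Big[\exp\Big(-\gamma\sum_{j=1}^Y\alpha_j\mu_j\Big)\Big]. \tag{2}
$$

We assume that the weights $\alpha_j$ are nonnegative and not all zero. Let $p_1<\cdots<p_K$ be the indices of the positive weights, $\alpha_{\min}$ the least positive weight, and $\mathcal S$ the set of the other indices. Throughout, we write

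$$
p=p_1,\qquad n=Y-p+1,\qquad d=(N-p+1)(M-p+1)=n(X-Y+n).
$$

The retained eigenvalues form the vector $\mathbf x=(\mu_{p_1},\dots,\mu_{p_K})$, with coordinate sum $|\mathbf x|$. It takes values in $\mathcal D=\{x_1>\cdots>x_K>0\}$. Its marginal pdf $f(\mathbf x)$ is the integral of (1) over those $(\mu_s)_{s\in\mathcal S}$ for which the full vector is ordered. When $\mathcal S$ is empty, such an integral means the integrand itself. Since (1) is positive on the ordered region, $f>0$ on $\mathcal D$.

The *smallest degree* of a nonzero polynomial is the least total degree of a monomial that occurs in it with a nonzero coefficient.

## III. An Upper Bound to the Marginal PDF

We first recall the bound of [7]. Set $\mu_0=\infty$, and enlarge the domain of integration to

$$
\mathcal B(\mathbf x)=\{(\mu_s)_{s\in\mathcal S}:\ 0<\mu_s<\mu_{s-1}\text{ for all }s\in\mathcal S\}.
$$

Let $w=e^{-\mu_1}$ if $1\in\mathcal S$, and $w=1$ otherwise. For a polynomial $\varphi(\boldsymbol\mu)$, define

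$$
I[\varphi](\mathbf x)=\int_{\mathcal B(\mathbf x)}\varphi(\boldsymbol\mu)\,w\prod_{s\in\mathcal S}d\mu_s. \tag{3}
$$

This integral converges absolutely and is a polynomial in $\mathbf x$. Indeed, when a monomial is integrated from the largest index downward, each step has the form $\int_0^a y^m\,dy=a^{m+1}/(m+1)$ or $\int_0^\infty y^me^{-y}\,dy=m!$.

Suppose that $\varphi\ge0$ on $(0,\infty)^Y$ and that $\varphi\ge\psi$ on the ordered region. Since the domain has been enlarged and $e^{-\sum_{s\in\mathcal S}\mu_s}\le w$, we have

$$
f(\mathbf x)\le c\,I[\varphi](\mathbf x)\,e^{-|\mathbf x|},\qquad \mathbf x\in\mathcal D. \tag{4}
$$

The choice $\varphi=\psi$ gives the bound of [7], where the constant $c$ is suppressed. Its polynomial

$$
r=I[\psi]
$$

is exactly $r_1$ of [7, (11)–(13)] when $\alpha_1=0$, and $r_2$ of [7, (14)–(16)] when $\alpha_1>0$.

Now multiply the $n$ variables $\mu_p,\dots,\mu_Y$ by $t$. The factors of $\psi$ that involve only these variables are homogeneous, of total degree $n(X-Y)+n(n-1)=d-n$. Therefore

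$$
\psi(\mu_1,\dots,\mu_{p-1},t\mu_p,\dots,t\mu_Y)=t^{d-n}\,\psi_t(\boldsymbol\mu), \tag{5}
$$

where $\psi_t$ is obtained from the product $\psi$ in (1) by the replacement

$$
(\mu_i-\mu_j)^2\ \longrightarrow\ (\mu_i-t\mu_j)^2\qquad\text{for } i<p\le j. \tag{6}
$$

Thus $\psi_t$ is a polynomial in $t$ and $\boldsymbol\mu$. We set $q=I[\psi_0]$.

**Theorem 1.** *For all $N,M\ge1$ and every nonempty set of indices $1\le p_1<\cdots<p_K\le Y$, the smallest degree of $r$ is*

$$
d-K=(N-p_1+1)(M-p_1+1)-K.
$$

*Moreover, $q$ is the homogeneous part of $r$ of this degree, and*

$$
f(\mathbf x)\le c\,q(\mathbf x)\,e^{-|\mathbf x|},\qquad \mathbf x\in\mathcal D. \tag{7}
$$

*Proof:* See Appendix A.

The first assertion is [7, Theorem 1]. The second shows that the terms of higher degree are not needed for the bound. For the smallest eigenvalue alone, (7) reduces to the known bound by a multiple of $x^{X-Y}e^{-x}$; see [11, Lemma 3.4].

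## IV. Calculation of the Expectation

If $u$ is a homogeneous polynomial of degree $m$ and $\omega>0$, replacing $\mathbf x$ by $\mathbf x/\omega$ gives

$$
\int_{\mathcal D}u(\mathbf x)\,e^{-\omega|\mathbf x|}\,d\mathbf x
=\omega^{-(m+K)}\int_{\mathcal D}u(\mathbf x)\,e^{-|\mathbf x|}\,d\mathbf x. \tag{8}
$$

For a monomial $u$, this is [7, Theorem 2]. Since $\sum_j\alpha_j\mu_j\ge\alpha_{\min}|\mathbf x|$, it follows from (7) and (8) that, for every $\gamma>0$,

$$
\Phi(\gamma)\le c\int_{\mathcal D}q(\mathbf x)\,e^{-(1+\gamma\alpha_{\min})|\mathbf x|}\,d\mathbf x
=\frac{\eta}{(1+\gamma\alpha_{\min})^{d}}. \tag{9}
$$

Here $\eta=c\int_{\mathcal D}q(\mathbf x)e^{-|\mathbf x|}d\mathbf x$ is finite and depends only on $N$, $M$, and the indices $p_k$. In particular,

$$
\Phi(\gamma)\le\eta\,(\gamma\alpha_{\min})^{-(N-p_1+1)(M-p_1+1)},
$$

which is the final bound [7, (19)].

The results of [7] are now recovered. A further use of (5) shows that the exponent cannot be improved. Let $\Omega$ be the set of $\boldsymbol\mu\in(0,\infty)^Y$ whose two groups are ordered separately, that is, $\mu_1>\cdots>\mu_{p-1}$ and $\mu_p>\cdots>\mu_Y$.

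**Theorem 2.** *For fixed nonnegative weights, not all zero, the function $\gamma^d\,\Phi(\gamma)$ is nondecreasing on $(0,\infty)$. As $\gamma\to\infty$, it converges to the finite positive number*

$$
L=c\int_\Omega\psi_0(\boldsymbol\mu)\exp\Big(-\sum_{i<p}\mu_i-\sum_{j\ge p}\alpha_j\mu_j\Big)\,d\boldsymbol\mu. \tag{10}
$$

*Proof:* See Appendix B.

Hence $\Phi$ has diversity order exactly $d$, and its asymptote $L\gamma^{-d}$ bounds it from above at every signal-to-noise ratio.

## V. Examples

We illustrate the results by exact calculations for $N=M=3$ and $p=2$. In this case $c=1/4$, $d=4$, and $\psi_0=\mu_1^4(\mu_2-\mu_3)^2$.

First, retain only $x=\mu_2$. Direct evaluation of (3) gives

$$
r(x)=8x^3-5x^4+\tfrac75x^5-\tfrac7{30}x^6+\tfrac1{30}x^7,\qquad q(x)=8x^3.
$$

The smallest degree is $d-K=3$, and (7) reads $f(x)\le2x^3e^{-x}$. The three monomials of $\psi_0$ contribute $24x^3$, $-24x^3$, and $8x^3$ to $q$. Cancellation in the smallest degree therefore does occur, which is why a proof must show that $q\ne0$.

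Next, take the weights $[0\ \ a\ \ b]$ with $a>0$ and $b\ge0$. With $\delta=\mu_2-\mu_3$, integrating (1) over $\mu_1>\mu_2$ gives the pdf $\frac14\delta^2(24+12\delta+2\delta^2)e^{-2\delta-3\mu_3}$. Consequently,

$$
\Phi(\gamma)=\frac1{3+(a+b)\gamma}\left[\frac{12}{(2+a\gamma)^3}+\frac{18}{(2+a\gamma)^4}+\frac{12}{(2+a\gamma)^5}\right].
$$

Thus $\gamma^4\Phi(\gamma)\to12/\big(a^3(a+b)\big)$, which is the value of (10).

## VI. Conclusion

For uncorrelated central complex Wishart matrices, the degree theorem of Park and Ayanoglu follows from rescaling the eigenvalues $\mu_{p_1},\dots,\mu_Y$. The lowest-degree part of their polynomial bounds the marginal pdf by itself, and its homogeneity gives the PEP bound. The argument also explains why only $p_1$ enters the diversity order: this index alone determines which eigenvalues are rescaled.

## Appendix A: Proof of Theorem 1

Since $p\notin\mathcal S$, no inequality defining $\mathcal B(\mathbf x)$ compares $\mu_p$ with $\mu_{p-1}$. Multiplying $\mu_p,\dots,\mu_Y$ by $t>0$ therefore maps $\mathcal B(\mathbf x)$ onto $\mathcal B(t\mathbf x)$. This map leaves $w$ unchanged and scales $n-K$ variables of integration. By (5),

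$$
r(t\mathbf x)=t^{n-K}\,t^{d-n}\,I[\psi_t](\mathbf x)=t^{d-K}\,I[\psi_t](\mathbf x). \tag{11}
$$

The last factor is a polynomial in $t$ with constant term $q(\mathbf x)$. Comparing powers of $t$ shows that $r$ has no terms of degree below $d-K$, and that its part of degree $d-K$ is $q$.

We have $\psi_0\ge0$ on $(0,\infty)^Y$. On the ordered region, $(\mu_i-\mu_j)^2\le\mu_i^2$ for $i<j$, so $\psi_0\ge\psi$ there. Hence (4) applies with $\varphi=\psi_0$ and gives (7). Since $f>0$ on $\mathcal D$, (7) forces $q\ne0$, and the smallest degree is exactly $d-K$. $\square$

## Appendix B: Proof of Theorem 2

Put $t=1/\gamma$. Write (2) as an integral against (1), and replace $\mu_j$ by $t\mu_j$ for $j\ge p$. The Jacobian is $t^n$, and $\alpha_i=0$ for $i<p$, so (5) gives

$$
\gamma^d\,\Phi(\gamma)=c\int_{\Omega_t}\psi_t(\boldsymbol\mu)\exp\Big(-\sum_{i<p}\mu_i-\sum_{j\ge p}(\alpha_j+t)\mu_j\Big)\,d\boldsymbol\mu, \tag{12}
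$$

where $\Omega_t=\{\boldsymbol\mu\in\Omega:\mu_{p-1}>t\mu_p\}$, again with $\mu_0=\infty$.

As $t$ decreases to $0$, the domain $\Omega_t$ increases to $\Omega$. At each point of $\Omega_t$, the differences $\mu_i-t\mu_j$ in (6) are positive and increase as $t$ decreases, and so does the exponential factor. Thus (12) is nondecreasing in $\gamma$, and it tends to (10) by monotone convergence.

The integrand of (10) is positive on $\Omega$, so $L>0$. Also, $\alpha_p\mu_p\ge(\alpha_p/n)\sum_{j\ge p}\mu_j$ on $\Omega$. The integrand is therefore bounded by a polynomial times an exponential that decays in every variable, and $L<\infty$. $\square$
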